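# A First-Order Proof of General Convergence for Linear Discriminant Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-additive algorithms form a class of mistake-driven procedures for learning linear discriminants that contains both Perceptron and Winnow. Grove, Littlestone and Schuurmans proved a general convergence theorem for this class. We give a short, self-contained proof of that theorem, covering both of its cases and the whole range of update coefficients obtained in the original argument. We join consecutive iterates by line segments and show that the potential of the resulting path never touches a slowly rising barrier. This takes one comparison of first derivatives and yields an explicit mistake bound. The same proof shows that, for small update coefficients, the differentiability and growth hypotheses of the theorem can be replaced by continuity.

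**Keywords:** Perceptron, Winnow, quasi-additive algorithms, mistake bounds, barrier arguments

## 1. Introduction

Perceptron (Rosenblatt, 1962) corrects its weights by addition, and Winnow (Littlestone, 1988) corrects them by multiplication. Grove, Littlestone and Schuurmans (2001), whom we abbreviate GLS, observed that both can be run by summing the misclassified examples and passing each coordinate of the sum through a fixed function $f$. Their main result, Theorems 4.1 and 4.2 of that paper, gives broad conditions on $f$ under which such a *quasi-additive* algorithm makes a bounded number of mistakes on data separable with a gap.

The original proof studies $g^{(-1)}(\sum_i g(z_i))$, where $g$ is an integral of $f$. It computes two derivatives of the inverse function and expands the composite function to second order. The remainder can be singular at the origin and is controlled only far from it. The run must therefore be split into two phases, with a lower bound on the intermediate point of the expansion to show that the first phase ends. The later potential method of Cesa-Bianchi and Lugosi (2003, 2006) rests on the same expansion.

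The proof given here uses no inverse function, no second-order expansion and no phases. Its only estimate is the mean value theorem for $f$, applied at one moment of the run, and it treats the two theorems identically. It invokes no result beyond elementary calculus.

Sections 2 and 3 fix the notation and record three immediate facts about the updates and one about the potential. Section 4 contains the proof. Section 5, which is not needed for the main result, weakens the hypotheses. Sections 6 and 7 discuss related work and conclude.

## 2. Quasi-additive algorithms

Throughout, $f:\mathbb R\to\mathbb R$ is continuous, nondecreasing and not identically zero, and $\mathbf f(\mathbf z)=(f(z_1),\dots,f(z_n))$. The algorithm has an update coefficient $a>0$ and starts from $\mathbf z=\mathbf 0$. It processes an example $(\mathbf x,y)\in\mathbb R^n\times\{\pm1\}$ as follows, with $\operatorname{sign}(0)=1$.

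> $\mathbf{QA}\langle f\rangle$: if $\operatorname{sign}(\mathbf f(\mathbf z)\cdot\mathbf x)\ne y$, then set $\mathbf z:=\mathbf z+ay\mathbf x$.

Fix $\beta,\delta>0$. The examples arrive in any order from a possibly infinite set $S$. We assume that there is a target vector $\mathbf u$ with $\|\mathbf u\|_1=1$ such that

$$
\|\mathbf x\|_\infty\le\beta\quad\text{and}\quad \mathbf u\cdot(y\mathbf x)\ge\delta\qquad\text{for all }(\mathbf x,y)\in S. \tag{1}
$$

Any target can be rescaled to have norm one, so $\delta$ is a lower bound on the normalized gap. As in GLS, bounds may depend on $f$ and $n$ without this being shown in the notation.

Let $\mathbf z_k$ be the value of $\mathbf z$ after $k$ mistakes, and let $\mathbf h_k=\mathbf z_{k+1}-\mathbf z_k$. All we need to know about the algorithm is that

$$
\mathbf f(\mathbf z_k)\cdot\mathbf h_k\le0,\qquad \|\mathbf h_k\|_\infty\le a\beta,\qquad \mathbf u\cdot\mathbf h_k\ge a\delta. \tag{2}
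$$

The first inequality holds because updates occur only at mistakes. The other two follow from (1).

## 3. Measuring progress

We use the potential of GLS, together with a family of intervals $I_r$ for $r>0$. There are two cases.

*Case 1: $f$ is odd.* Put $g(s)=\int_0^s f$ and $I_r=[-r,r]$.

*Case 2: $f$ is non-negative and integrable at $-\infty$, and $\mathbf u\ge\mathbf 0$.* Put $g(s)=\int_{-\infty}^s f$ and $I_r=(-\infty,r]$.

In both cases $g\ge0$, $g'=f$, and $g$ is nondecreasing on $[0,\infty)$. Also $f(r)>0$ for all large $r$, and $g(r)\to\infty$ as $r\to\infty$. The potential is

$$
G(\mathbf z)=\sum_{i=1}^n g(z_i).
$$

A bound on the potential confines every coordinate. This is the counterpart of Claim 1 in GLS.

**Lemma 3.1.** *Suppose $r>0$, $f(r)>0$ and $G(\mathbf z)\le g(r)$. Then every $z_i$ lies in $I_r$, and $\mathbf u\cdot\mathbf z\le r$.*

**Proof:** Since $g\ge0$, we have $g(z_i)\le g(r)$. But $g>g(r)$ outside $I_r$, because $g'\ge f(r)>0$ on $[r,\infty)$ and, in Case 1, $g$ is even. So $z_i\in I_r$. In either case this gives $u_iz_i\le|u_i|\,r$, and we sum over $i$. □

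By (2), $\mathbf u\cdot\mathbf z$ gains at least $a\delta$ per mistake. We will show that $G(\mathbf z)$ stays below $g(r)$ for a radius $r$ that gains only $a\delta/2$ per mistake. By the lemma, the mistakes must stop before $\mathbf u\cdot\mathbf z$ overtakes $r$.

## 4. The general convergence theorem

These are Theorems 4.1 and 4.2 of GLS, with the admissible coefficients made explicit.

**Theorem 4.1.** *Let $f$ be odd and continuously differentiable, and suppose that*

$$
c=\lim_{r\to\infty}\ \sup_{0\le v<r}\frac{f'(v)}{f(r)}
$$

*exists and is finite. For every $a>0$ with $2nc\beta^2a<\delta$ there is a number $m_{\delta,\beta,a}<\infty$ such that $\mathbf{QA}\langle f\rangle$ makes at most $m_{\delta,\beta,a}$ mistakes on any $S$ satisfying (1). In particular, if $c=0$ this holds for every $a>0$.*

**Theorem 4.2.** *The conclusion of Theorem 4.1 also holds for targets $\mathbf u\ge\mathbf 0$ when $f$ is continuously differentiable, $\lim_{s\to-\infty}s^2f(s)=0$, and*

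$$
c=\lim_{r\to\infty}\ \sup_{v<r}\frac{f'(v)}{f(r)}
$$

*exists and is finite.*

**Proof:** Theorem 4.1 falls under Case 1. Theorem 4.2 falls under Case 2, since its tail condition makes the nondecreasing function $f$ non-negative and integrable at $-\infty$.

Let $L(r)$ be the supremum of $f'$ over the interior of $I_r$. Since $f'$ is even in Case 1, the hypotheses say in both cases that $L(r)/f(r)\to c<\delta/(2n\beta^2a)$. We can therefore fix $R>0$, independently of $S$ and $\mathbf u$, so large that

$$
f(R)>0,\qquad g(R)>G(\mathbf 0),\qquad L(r)<\frac{\delta}{2n\beta^2a}\,f(r)\quad\text{for all }r\ge R. \tag{3}
$$

Suppose the algorithm makes at least $m$ mistakes. For real $t\in[0,m]$ define

$$
\mathbf z(t)=\mathbf z_k+(t-k)\,\mathbf h_k\quad(k\le t\le k+1),\qquad\qquad r(t)=R+\frac{a\delta}{2}\,t .
$$

*Claim.* $G(\mathbf z(t))<g(r(t))$ for all $t\in[0,m]$.

Given the claim, (2) and Lemma 3.1 yield $a\delta m\le\mathbf u\cdot\mathbf z_m\le R+a\delta m/2$. Hence

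$$
m\le\frac{2R}{a\delta}, \tag{4}
$$

which proves both theorems.

*Proof of the claim.* The claim holds at $t=0$ by (3). If it ever fails, then by continuity there is a first time $\tau>0$ at which its two sides are equal. Write $r=r(\tau)$, and let $k$ be the integer with $k<\tau\le k+1$.

Both $\mathbf z_k$ and $\mathbf z(\tau)$ have potential at most $g(r)$, so by Lemma 3.1 all their coordinates lie in $I_r$. Corresponding coordinates differ by at most $a\beta$, so by the mean value theorem their images under $f$ differ by at most $a\beta L(r)$. Using (2) and then (3), we get

$$
\mathbf f(\mathbf z(\tau))\cdot\mathbf h_k
\;\le\;\big(\mathbf f(\mathbf z(\tau))-\mathbf f(\mathbf z_k)\big)\cdot\mathbf h_k
\;\le\; n a^2\beta^2L(r)
\;<\;\frac{a\delta}{2}\,f(r). \tag{5}
$$

The first expression is the left derivative of $G(\mathbf z(t))$ at $\tau$, and the last is the derivative of $g(r(t))$ there. So $G(\mathbf z(t))-g(r(t))$ has a negative left derivative at $\tau$. This is impossible, because that function is negative before $\tau$ and zero at $\tau$. □

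For $c>0$, the range $a<\delta/(2nc\beta^2)$ is exactly the one reached in the proof of GLS.

Concrete bounds can be read off from (3) and (4).

- For Perceptron, $f(s)=s$, any $R>2n\beta^2a/\delta$ will do. This gives $m\le4n\beta^2/\delta^2$ for every $a$.
- For Weighted Majority, $f(s)=e^s$, we have $L(r)=f(r)$, and any $R>\ln n$ will do when $a<\delta/(2n\beta^2)$. This gives $m\le 2\ln n/(a\delta)$.

Analyses tailored to a particular $f$, such as those in Sections 6 and 7 of GLS, give sharper bounds. They are separate from the general theorem, and we do not reprove them.

## 5. A larger family of convergent algorithms

The derivative of $f$ was used only in (5), to bound the change in $f$ over one step. Moreover, the barrier never leaves a bounded range of radii. These two observations give convergence under weaker hypotheses.

**Theorem 5.1.** *Assume Case 1 or Case 2, with $f$ not necessarily differentiable.*

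(a) *Fix any $R>0$ with $f(R)>0$ and $g(R)>G(\mathbf 0)$. There is an $a_{\delta,\beta}>0$ such that, whenever $0<a\le a_{\delta,\beta}$, the algorithm $\mathbf{QA}\langle f\rangle$ makes at most $2R/(a\delta)$ mistakes on any $S$ satisfying (1).*

(b) *If $f(s)\to\infty$ and $f(s+1)/f(s)\to1$ as $s\to\infty$, then there is a finite mistake bound $m_{\delta,\beta,a}$ for every $a>0$.*

**Proof:** We repeat the argument of Section 4. At the first contact, (2) and Lemma 3.1 give

$$
2(r-R)=a\delta\tau\le\mathbf u\cdot\mathbf z(\tau)\le r,
$$

so $R\le r\le2R$. Put $\epsilon=\delta/(4n\beta)$. It is enough to show, for $r$ in this range, that

$$
|f(s)-f(s')|\le\epsilon f(r)\qquad\text{whenever } s,s'\in I_r\text{ and }|s-s'|\le a\beta. \tag{6}
$$

Indeed, the second expression in (5) is then at most $na\beta\epsilon f(r)=a\delta f(r)/4$, and the same contradiction follows.

(a) The function $f$ is uniformly continuous on $I_{2R}$: in Case 1 the interval is compact, and in Case 2 $f$ tends to $0$ at $-\infty$. Since $\epsilon f(r)\ge\epsilon f(R)>0$, condition (6) holds for all sufficiently small $a$.

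(b) Monotonicity and the ratio condition give $f(s-a\beta)/f(s)\to1$. Choose $s_0>0$ such that $f(s)-f(s-a\beta)\le\epsilon f(s)$ for $s\ge s_0$. Then choose $R$ as in (a), large enough that also $\epsilon f(R)\ge2f(s_0)$.

Take $s'\le s$ as in (6). If both lie in $I_{s_0}$, then $f(s)-f(s')\le2f(s_0)\le\epsilon f(r)$. Otherwise we may assume $s>s_0$, after replacing $(s',s)$ by $(-s,-s')$ if necessary in Case 1. Then $f(s)-f(s')\le\epsilon f(s)\le\epsilon f(r)$. □

Part (a) covers, for example, $f(s)=se^{s^2}$, for which $c=\infty$. Part (b) covers $f(s)=\operatorname{sign}(s)|s|^{p-1}$ for every $p>1$, including $1<p<2$, where $f$ is not differentiable at the origin.

Some restriction on $a$ is necessary in general. Take $f=\tanh$, $\mathbf u=(1,0)$ and $0<\delta<\beta=1$, and label every instance $-1$. Present $(-\delta,-\tfrac12)$ once, and then alternate $(-\delta,1)$ and $(-\delta,-1)$. The first trial is a mistake. If $\tanh(a/2)\ge\delta$, so is every later trial, because $z_2$ alternates between $a/2$ and $-a/2$ and

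$$
\mathbf f(\mathbf z)\cdot\mathbf x=\tanh(a/2)-\delta\tanh z_1\ge0 .
$$

Theorem 4.1 gives convergence here for $a<\delta/4$, so its range of coefficients has the right order as $\delta\to0$.

## 6. Related work

The closest work is that of GLS. The potential $G$, the use of the mistake condition to discard $\mathbf f(\mathbf z_k)\cdot\mathbf h_k$, and the comparison of the rates $a\delta$ and $a\delta/2$ are all theirs. In their notation our claim reads $g^{(-1)}(G(\mathbf z(t)))<r(t)$, so we bound the same underlying quantity. The difference is that they bound its increment at every sufficiently late step, while we examine only a hypothetical first contact. At that moment the radius is already at least $R$, and the entire past of the path lies in $I_r^n$, where the hypothesis controls $f'$. The first fact removes the initial phase and the singularity. The second removes the need to locate an intermediate point.

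Cesa-Bianchi and Lugosi (2003) identified the first inequality in (2) as a form of Blackwell's (1956) condition, and connected quasi-additive algorithms with the strategies of Hart and Mas-Colell (2001). Theirs is the simplest earlier general analysis that we know (see also Cesa-Bianchi & Lugosi, 2006, Theorem 2.1). For an increasing, concave, twice differentiable $\psi$, it uses Taylor's theorem to bound the increase of $\psi(G)$ in a step $\mathbf h$ by

$$
\frac12\,\sup_{\boldsymbol\zeta}\ \psi'(G(\boldsymbol\zeta))\sum_i f'(\zeta_i)\,h_i^2 .
$$

To reach Theorems 4.1 and 4.2 this way one must still supply $\psi$ and bound the supremum, which for $\psi=g^{(-1)}$ is infinite even for Perceptron. Shifting the argument of $g^{(-1)}$ repairs this. The resulting proof still needs Lemma 3.1 and the choice of a large radius. It also needs the inverse function, its smoothness and concavity, and the multivariate expansion of $\psi(G)$. Inequality (5) replaces these further ingredients.

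Other analyses work under different assumptions. Orabona, Crammer and Cesa-Bianchi (2015) obtain mistake bounds, including bounds for non-separable data, from mirror descent with strongly convex regularizers. The hypotheses of Section 4 do not directly provide such a regularizer. Kwon (2026) builds a general class of approachability algorithms from regularized online learners. Bauschke and Tung (2026) give a short finite-convergence proof for a generalized Perceptron in Hilbert space, which allows convex constraints but keeps the weight update additive.

Two tools are borrowed from elsewhere. Comparing derivatives at a first contact is the classical way to prove differential inequalities (Walter, 1998, §9). Comparing a discrete online algorithm with a continuous-time interpolation appears in the regret analysis of Kwon and Mertikopoulos (2017). Our contribution is to combine them into a proof of the general convergence theorem, and to draw the consequences in Section 5. We are not aware of an earlier appearance of this proof.

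## 7. Conclusion

The general convergence theorem for quasi-additive algorithms follows from one invariant: along the interpolated path, the potential stays below $g(R+a\delta t/2)$. A single first-order inequality establishes the invariant, and the mistake bound $2R/(a\delta)$ follows at once. The argument also clarifies the role of the growth condition on $f$. It supplies an explicit range of update coefficients, but it is not needed for convergence when the coefficient is small enough.
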